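\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate,natbib,hyperref}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\JS}[2]{D_{\rm JS}(#1,#2)}
\newcommand{\dm}{\,{\rm d}\mu}
\newcommand{\ps}{p^{\star}}
\newcommand{\eps}{\varepsilon}
\newcommand{\kl}{{\rm kl}}

\title{Optimal Risk Bounds for GANs with Two Generators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generative Adversarial Networks (GANs) fit a family of generators to data with the help of a family of discriminators. When the discriminators approximate the optimal ones within $\eps$, Biau, Cadre, Sangnier, and Tanielian bounded the excess Jensen-Shannon risk by ${\rm O}(\eps^2+1/\sqrt n)$. Later oracle inequalities do not lower this order for a misspecified model. In this paper, we show that the bound can be squared, up to a logarithm. Under weaker assumptions, an adversarial procedure that returns a fair mixture of two generators has excess risk ${\rm O}(\eps^4+(p+q)\ln n/n)$, where $p$ and $q$ are the dimensions of the two families. When $p$ and $q$ are comparable, we prove that this rate is optimal among all estimators, logarithm included. We also prove that no procedure returning a single generator can improve on $\eps^2+1/\sqrt n$ in general. Our estimator evaluates the densities of the generators. A variant that only simulates from them attains ${\rm O}(\eps^2+(p+q)\ln n/n)$.
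\end{abstract}

\section{Introduction}
Generative Adversarial Networks \citep[GANs,][]{Go14} learn to imitate an unknown distribution by training a generator against a classifier, called the discriminator. In applications, no generator reproduces the data exactly and no discriminator is optimal. A useful guarantee should therefore compare the fitted distribution with the best one in the model, however poor that one may be, and should quantify what is lost through the discriminators and through the sample.

The mathematical setting is that of \citet{Bi20}. We observe i.i.d.\ variables $X_1,\hdots,X_n$, $n\geq2$, with unknown density $\ps$ with respect to a $\sigma$-finite measure $\mu$ on a space $E$. The generators $\{G_\theta\}_{\theta\in\Theta}$, $\Theta\subset\mathbb R^p$, transform a noise $Z$ of known law into variables $G_\theta(Z)$ with densities $\mathscr P=\{p_\theta\}_{\theta\in\Theta}$. The discriminators $\mathscr D=\{D_\alpha\}_{\alpha\in\Lambda}$, $\Lambda\subset\mathbb R^q$, map $E$ to $[0,1]$. Given independent copies $Z_1,Z_2,\hdots$ of $Z$, the usual GAN estimator is
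\begin{equation}\label{gan}
\hat\theta\in\arg\min_{\theta\in\Theta}\max_{\alpha\in\Lambda}\frac1n\sum_{i=1}^n\big[\ln D_\alpha(X_i)+\ln(1-D_\alpha\circ G_\theta(Z_i))\big].
\end{equation}
Let $\theta^\star$ minimize the Jensen-Shannon divergence $\JS{\ps}{p_\theta}$, and define the excess risk of a density $b$ by
$$\mathscr E(b)=\JS{\ps}{b}-\JS{\ps}{p_{\theta^\star}}.$$
The optimal discriminator against $G_\theta$ is $D_\theta^\star=\ps/(\ps+p_\theta)$. Consider the following condition.

\medskip\noindent{\bf Assumption} $(H'_\eps)$ Each $D^\star_\theta$, $\theta\in\Theta$, is within $\eps$ of an element of $\mathscr D$ in supremum norm.

\medskip\noindent Under $(H'_\eps)$, smoothness conditions, and two-sided bounds on $p_\theta/\ps$, the main risk bound of \citet[][Theorem 4.1]{Bi20} is
\begin{equation}\label{old}
\mathbb E\,\mathscr E(p_{\hat\theta})={\rm O}\Big(\eps^2+\frac1{\sqrt n}\Big).
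\end{equation}
The strongest refinement that we know of is due to \citet[][Theorem 1]{Pu24}. They show that, with high probability,
\begin{equation}\label{sota}
\mathscr E(p_{\hat\theta})\leq\Delta_{\mathscr D}+{\rm O}\bigg(\sqrt{\frac{(\Delta_{\mathscr G}+\Delta_{\mathscr D})(p+q)\ln n}{n}}+\frac{(p+q)\ln n}{n}\bigg),
\end{equation}
where $\Delta_{\mathscr G}=\JS{\ps}{p_{\theta^\star}}$ and $\Delta_{\mathscr D}$ is an integrated version of $\eps^2$. This is a large gain when the model is nearly correct. When $\Delta_{\mathscr G}$ stays away from zero, the order in (\ref{old}) is not improved. Parametric rates for $\hat\theta$ under misspecification are also known (\citealp[Theorem 4.3]{Bi20}; \citealp{Ka23}), but they are asymptotic and need identifiability and local curvature conditions.

In the present article, we construct two parameters $\hat\theta_1$ and $\hat\theta_2$ such that $\hat p=(p_{\hat\theta_1}+p_{\hat\theta_2})/2$ satisfies
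\begin{equation}\label{new}
\mathbb E\,\mathscr E(\hat p)={\rm O}\Big(\eps^4+\frac{(p+q)\ln n}{n}\Big),
\end{equation}
whatever the value of $\Delta_{\mathscr G}$, and under weaker assumptions than those of (\ref{old}). To sample from $\hat p$, one tosses a coin and runs one of two generators. We prove that (\ref{new}) is minimax optimal when $p$ and $q$ are comparable. The change of estimator cannot be avoided, since we also prove that (\ref{old}) is the best general bound for estimators with values in $\mathscr P$. Unlike (\ref{gan}), our procedure uses the densities $p_\theta$. These are determined by the known generators, but may be hard to evaluate, so we give a variant based on simulation alone, for which $\eps^4$ becomes $\eps^2$. All our results are statistical, and we make no claim about computing time.

The construction draws on several earlier ideas. Combining two elements of a dictionary to obtain fast rates goes back to \citet{Au07}, and midpoint estimators are studied by \citet{Me19} and \citet{KRV22}. Our rule for choosing a pair is the $Q$-aggregation criterion \citep{DRZ12,LR14} restricted to fair mixtures. Fourth powers of nuisance errors are characteristic of orthogonal statistical learning \citep{FS23}, which \citet{LS24} combined with $Q$-aggregation. The latter work is the closest to ours in method. It assumes a bounded, Lipschitz, strongly convex loss and takes the nuisance error as given. Here the loss does not have these properties, and the nuisance, which is $\ps$ itself, has to be estimated in a quartic loss. We do so by pairwise tests in the manner of \citet{BBS17} and \citet{Ba21}. Finally, discriminators built from explicit densities appear in \citet{GH10}, and the reweighting of a generator by a discriminator in \citet{Az19}.

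Section \ref{OP} introduces the rule that selects a pair of generators. Section \ref{AP} constructs discriminators whose errors nearly cancel when two generators are compared. Section \ref{SA} contains the main result (Theorem \ref{main}), its simulation-based variant, and the lower bounds. The longer proofs are deferred to Section \ref{TR}.

\section{Optimality properties}\label{OP}
We use the conventions $0/0=0$ and $0\ln0=0$, and $C$ denotes a universal constant that may change from line to line. The Kullback-Leibler divergence $\kl(u,v)$ between Bernoulli laws with parameters $u$ and $v$ satisfies
\begin{equation}\label{kl}
2(u-v)^2\leq\kl(u,v)\leq\frac{(u-v)^2}{v(1-v)}.
\end{equation}
For densities $b$ and $b'$, we have $\JS{b}{b'}=\int\varphi(b,b')\dm\in[0,\ln2]$, where
$$\varphi(u,t)=\frac u2\ln\frac{2u}{u+t}+\frac t2\ln\frac{2t}{u+t}=\frac{u+t}2\,\kl\Big(\frac u{u+t},\frac12\Big).$$
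Thus, by (\ref{kl}),
\begin{equation}\label{js}
\frac14\int\frac{(b-b')^2}{b+b'}\dm\leq\JS{b}{b'}\leq\frac12\|b-b'\|_1.
\end{equation}
Since $\sqrt{D_{\rm JS}}$ is a metric \citep{ES03}, it follows that, for any third density $b''$,
\begin{equation}\label{cont}
|\JS{b''}{b}-\JS{b''}{b'}|\leq2\|b-b'\|_1^{1/2}.
\end{equation}
For a density $b$ and a discriminator $D$, let
$$L(b,D)=\int\ln(D)\ps\dm+\int\ln(1-D)b\dm,\qquad D_b^\star=\frac{\ps}{\ps+b},$$
and $F(b)=L(b,D_b^\star)=2\JS{\ps}{b}-\ln4$. The error made by using $D$ in place of $D^\star_b$ is
\begin{equation}\label{gap}
\Gamma(b,D)=F(b)-L(b,D)=\int\kl(D^\star_b,D)(\ps+b)\dm\geq0.
\end{equation}

Write $p_{\theta,\theta'}=(p_\theta+p_{\theta'})/2$. Let $\Theta_n$ be a finite subset of $\Theta$ and let $\Phi$ be a symmetric real function on $\Theta_n^2$. One should think of $\Phi(\theta,\theta')$ as an estimate of $F(p_{\theta,\theta'})$. We say that a pair is \emph{$\Phi$-optimal} if it minimizes
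$$\Phi(\theta,\theta)+\Phi(\theta',\theta')+2\Phi(\theta,\theta')$$
over $\Theta_n^2$. Whenever three parameters $\theta_0,\theta_1,\theta_2$ are given, we set $b_i=p_{\theta_i}$, $b_{ij}=(b_i+b_j)/2$, and
\begin{equation}\label{J}
J=\sum_{i=1}^2\Big[\frac{F(b_0)+F(b_i)}2-F(b_{0i})\Big].
\end{equation}
An optimal pair tolerates estimation errors proportional to this convexity gap.

\begin{theo}\label{pair}
Let $(\theta_1,\theta_2)$ be $\Phi$-optimal, let $\theta_0\in\Theta_n$, and put $e_{ij}=F(b_{ij})-\Phi(\theta_i,\theta_j)$. If $|e_{ij}-e_{00}|\leq J/5+R$ for all $i,j\in\{0,1,2\}$, then
$$\JS{\ps}{p_{\theta_1,\theta_2}}-\JS{\ps}{p_{\theta_0}}\leq\frac54R.$$
\end{theo}
\begin{proof}
For a symmetric array $(z_{ij})$, let
$$U(z)=z_{11}+z_{22}+4z_{12}-2z_{00}-2z_{01}-2z_{02}.$$
Compare $(\theta_1,\theta_2)$ with $(\theta_0,\theta_1)$ and with $(\theta_0,\theta_2)$, and add the two inequalities. This shows that $U$ is nonpositive at the array $(\Phi(\theta_i,\theta_j))$. At the array $(F(b_{ij}))$, it equals $4(F(b_{12})-F(b_0))+2J$. Since $U$ is linear and its coefficients sum to zero,
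$$4(F(b_{12})-F(b_0))+2J\leq U(e)\leq10\max_{i,j}|e_{ij}-e_{00}|\leq2J+10R.$$
The result follows from the definition of $F$.
\end{proof}

We will need a lower bound on $J$ that holds without any condition on the densities.

\begin{lem}\label{curv}
Let $b$ be a convex combination of $b_0,b_1,b_2$, and let $v_b=\ln\frac{\ps+b}{\ps+b_0}$ on $\{\ps>0\}$. Then
$$\int\min(v_b^2,|v_b|)\,\ps\dm\leq9J.$$
\end{lem}
\begin{proof}
At a point where $\ps=a>0$, the integrand of $F$, as a function of the value $t$ of its argument, is $a\ln a-a\ln(a+t)+t\ln\frac t{a+t}$. It vanishes where $\ps=0$. The last term is convex, with second derivative $a^2/(t(a+t)^2)$. Keeping only the convexity gap of the second term, we get
$$J\geq\sum_{i=1}^2\int\ln\cosh(v_{b_i}/2)\,\ps\dm.$$
Moreover, $\ln\cosh(v/2)\geq\min(v^2,|v|)/9$. This follows from $\ln\cosh t\geq t^2/2-t^4/12$ for $|v|\leq1$, and then from convexity for $|v|>1$. Finally, $\min_ib_i\leq b\leq\max_ib_i$, so that $|v_b|\leq\max(|v_{b_1}|,|v_{b_2}|)$.
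\end{proof}

\section{Approximation properties}\label{AP}
The term $\eps^2$ in (\ref{old}) is the size of the error $\Gamma$. However, the choice between two generators depends only on the \emph{difference} of their errors. In problem (\ref{gan}) these errors may be unrelated, because each generator faces its own discriminator. We tie the discriminators together by deriving all of them from a single proxy $s$ for $\ps$.

Fix $K\geq1$, and put $\eta=1/(1+3K)$ and $B=\ln(1+3K)>1$. For a nonnegative integrable function $s$ and a density $b$, let
$$D_{s,b}=\max\Big(\frac s{s+b},\eta\Big).$$
We measure the quality of the proxy and the effect of the truncation by
$$T(s,s')=\int\frac{(s-s')^4}{(s+s')^3}\dm\qquad\mbox{and}\qquad\tau_K=\frac1K\sup_{\theta\in\Theta}\int_{\{p_\theta>K\ps\}}p_\theta\dm.$$
Note that $\tau_K\leq1/K$. On the set $A_s=\{s>3\ps\}\cup\{\ps>3s\}$, we have $|\ps-s|>(\ps+s)/2$, and so
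\begin{equation}\label{bad}
\int_{A_s}(\ps+s)\dm\leq16\,T(\ps,s).
\end{equation}
The next theorem, proved in Section \ref{TR}, is the key step.

\begin{theo}\label{cancel}
Let $\theta_0,\theta_1,\theta_2\in\Theta$, let $J$ be given by (\ref{J}), and let $b$ be a convex combination of $b_0,b_1,b_2$. Let $s\geq0$ be integrable, and write $T=T(\ps,s)$. Then
\begin{align}
|\Gamma(b,D_{s,b})-\Gamma(b_0,D_{s,b_0})|&\leq72\sqrt{TJ}+32B(T+\tau_K),\label{bias}\\
\int(\ln D_{s,b}-\ln D_{s,b_0})^2\ps\dm&\leq81BJ+32B^2(T+\tau_K).\label{var}
\end{align}
\end{theo}

Each of the two errors in (\ref{bias}) can be of order $\sqrt T$. Their difference carries an additional factor $\sqrt J$, so its cost in Theorem \ref{pair} is only of order $T$. It remains to find a proxy with $T$ of order $\eps^4$. From now on, we work under the following conditions.

\medskip\noindent{\bf Assumptions} $(H_{\rm Lip})$ The sets $\Theta\subset[-1,1]^p$ and $\Lambda\subset[-1,1]^q$ are compact, and there exist $\kappa\in(0,1/2)$ and $\ell\geq1$ such that:
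\begin{enumerate}
\item[$(H_D)$] $\kappa\leq D_\alpha\leq1-\kappa$ and $\|D_\alpha-D_{\alpha'}\|_\infty\leq\ell|\alpha-\alpha'|_\infty$ for all $\alpha,\alpha'\in\Lambda$;
\item[$(H_p)$] $\|p_\theta-p_{\theta'}\|_1\leq\ell|\theta-\theta'|_\infty$ for all $\theta,\theta'\in\Theta$.
\end{enumerate}
After rescaling the parameters, these conditions follow from those under which (\ref{old}) was proved, namely compact parameter sets, $\mu(E)<\infty$, the same bounds on $D_\alpha$, and bounded $C^1$ parameterizations with bounded differentials. We require neither smoothness in $x$, nor regularity of $G_\theta$, nor bounds on $p_\theta/\ps$. By (\ref{cont}), $\theta^\star$ exists.

We also weaken $(H'_\eps)$. For $k\in\{2,4\}$, let
$$\eps_k(\theta)=\inf_{\alpha\in\Lambda}\Big(\int|D_\alpha-D^\star_\theta|^k\,\frac{\ps+p_\theta}2\dm\Big)^{1/k},\qquad\bar\eps_k=\sup_{\theta\in\Theta}\eps_k(\theta),\qquad\underline\eps_k=\inf_{\theta\in\Theta}\eps_k(\theta).$$
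Under $(H'_\eps)$, all these quantities are at most $\eps$. Our candidate proxies are the functions
$$s_{\theta,\alpha}=p_\theta\frac{D_\alpha}{1-D_\alpha}.$$

\begin{lem}\label{approx}
Under $(H_D)$, one has $\inf_{\theta,\alpha}T(\ps,s_{\theta,\alpha})\leq2\kappa^{-4}\underline\eps_4^4$. In addition, if $K=2/\kappa$, then $\tau_K\leq2(2/\kappa)^k\bar\eps_k^k$ for $k\in\{2,4\}$.
\end{lem}
\begin{proof}
Write $w=\ps+p_\theta$, $D=D_\alpha$, $D^\star=D^\star_\theta$, and $s=s_{\theta,\alpha}$. Then
$$\ps-s=w\,\frac{D^\star-D}{1-D}\qquad\mbox{and}\qquad\ps+s=w\,\frac{D^\star(1-D)+(1-D^\star)D}{1-D}\geq\frac{\kappa w}{1-D}.$$
Hence $(\ps-s)^4/(\ps+s)^3\leq\kappa^{-4}w(D-D^\star)^4$, which gives the first claim. On $\{p_\theta>2\ps/\kappa\}$, we have $D^\star\leq\kappa/2$, so $|D-D^\star|\geq\kappa/2$. The second claim follows from Markov's inequality.
\end{proof}

\section{Statistical analysis}\label{SA}
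Let $\Theta_n\subset\Theta$ and $\Lambda_n\subset\Lambda$ be nets of radius $1/(\ell n^2)$ for $|\cdot|_\infty$. By cutting the cubes into subcubes, we choose them so that
$$N=|\Theta_n||\Lambda_n|\leq(3\ell n^2)^{p+q}\leq(\ell n)^{4(p+q)}.$$
All optimizations below are over finite sets, with ties broken in a fixed order. We denote by $C_\kappa$ a constant that depends only on $\kappa$, and set
$$r_n(x)=\frac{(p+q)\ln(\ell n)+x}n.$$
Let $P_nf=\frac1n\sum_{i=1}^nf(X_i)$, $Pf=\int f\ps\dm$, and
$$L_n(b,D)=P_n\ln D+\int\ln(1-D)b\dm.$$
We use Bernstein's inequality \citep[][Chapter 2]{BLM13} in the following form: if $|f|\leq c$ and $y>0$, then with probability at least $1-2e^{-y}$,
\begin{equation}\label{bern}
|(P_n-P)f|\leq\sqrt{\frac{2yPf^2}n}+\frac{2cy}n.
\end{equation}

\subsection{Risk of the two-generator estimator}
Let $\mathscr S=\{s_{\theta,\alpha}:\theta\in\Theta_n,\alpha\in\Lambda_n\}$. The estimator is computed in two steps, both on the whole sample.
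\begin{enumerate}[$(i)$]
\item For $s,s'\in\mathscr S$, let $u_{s,s'}=(s-s')/(s+s')$ and
$$W(s,s')=\frac12\int u_{s,s'}^3(s+s')\dm-P_nu_{s,s'}^3.$$
Choose $\hat s\in\arg\min_{s\in\mathscr S}\max_{s'\in\mathscr S}W(s,s')$.
\item For a proxy $s$, let $\Phi_s(\theta,\theta')=L_n(b,D_{s,b})$ with $b=p_{\theta,\theta'}$. Choose a $\Phi_{\hat s}$-optimal pair $(\hat\theta_1,\hat\theta_2)$, and return $\hat p=p_{\hat\theta_1,\hat\theta_2}$.
\end{enumerate}
The procedure needs no knowledge of $\eps$ or of $\Delta_{\mathscr G}$. Here is our main result.

\begin{theo}\label{main}
Suppose that $(H_{\rm Lip})$ holds. Let $\ps$ be any density and let $x>0$.
\begin{enumerate}[$(a)$]
\item If $K=2/\kappa$, then with probability at least $1-e^{-x}$,
$$\JS{\ps}{\hat p}-\JS{\ps}{p_{\theta^\star}}\leq C_\kappa\big(\bar\eps_4^4+r_n(x)\big).$$
In particular, under $(H'_\eps)$,
$$\mathbb E\JS{\ps}{\hat p}-\JS{\ps}{p_{\theta^\star}}\leq C_\kappa\Big(\eps^4+\frac{(p+q)\ln(\ell n)}n\Big).$$
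\item If $K=n$, then with probability at least $1-e^{-x}$,
$$\JS{\ps}{\hat p}-\JS{\ps}{p_{\theta^\star}}\leq C_\kappa\big(\underline\eps_4^4+r_n(x)\big)\ln n.$$
\end{enumerate}
\end{theo}

Part $(b)$ says that, for the price of a logarithm, the discriminators need only be accurate against one generator, which may be unknown and far from optimal. The proof rests on two lemmas, one for each step. The first is proved in Section \ref{TR}.

\begin{lem}\label{pilot}
For $y>0$, with probability at least $1-2Ne^{-y}$,
$$T(\ps,\hat s)\leq C\Big(\min_{s\in\mathscr S}T(\ps,s)+\frac yn\Big).$$
\end{lem}

\begin{lem}\label{second}
Fix an integrable $s\geq0$ and $y\geq1$. With probability at least $1-2N^2e^{-y}$, the following holds. For every $\zeta\geq0$ and every symmetric $\Phi$ with $|\Phi-\Phi_s|\leq\zeta$ on $\Theta_n^2$, every $\Phi$-optimal pair $(\theta_1,\theta_2)$ satisfies
$$\mathscr E(p_{\theta_1,\theta_2})\leq CB\Big(T(\ps,s)+\tau_K+\frac yn\Big)+3\zeta.$$
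\end{lem}
\begin{proof}
Let $\theta_0\in\Theta_n$ be nearest to $\theta^\star$. By $(H_p)$ and (\ref{cont}), $\mathscr E(b_0)\leq2/n$. For $b=p_{\theta,\theta'}$, put $f_b=\ln D_{s,b}-\ln D_{s,b_0}$, so that $|f_b|\leq B$. With the stated probability, (\ref{bern}) holds for all these functions as $(\theta,\theta')$ ranges over $\Theta_n^2$. We work on this event. Since
$$F(b)-L_n(b,D_{s,b})=\Gamma(b,D_{s,b})-(P_n-P)\ln D_{s,b},$$
Theorem \ref{cancel} shows that the errors of Theorem \ref{pair} satisfy, with $T=T(\ps,s)$,
\begin{align*}
|e_{ij}-e_{00}|&\leq72\sqrt{TJ}+32B(T+\tau_K)+\sqrt{\frac{2By}n\big(81J+32B(T+\tau_K)\big)}+\frac{2By}n+2\zeta\\
&\leq\frac J5+CB\Big(T+\tau_K+\frac yn\Big)+2\zeta.
\end{align*}
The last line uses $\sqrt{uv}\leq\lambda u+v/(4\lambda)$ twice, with a small universal $\lambda$. We conclude by Theorem \ref{pair}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
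For $a\geq0$, the function $t\mapsto(a-t)^4/(a+t)^3$ has derivative $-4u^3-3u^4$, where $u=(a-t)/(a+t)$. It is therefore $7$-Lipschitz on $[0,\infty)$. In addition,
$$\|s_{\theta,\alpha}-s_{\theta',\alpha'}\|_1\leq\kappa^{-1}\|p_\theta-p_{\theta'}\|_1+\kappa^{-2}\|D_\alpha-D_{\alpha'}\|_\infty.$$
Thus, by Lemma \ref{approx},
$$\min_{s\in\mathscr S}T(\ps,s)\leq2\kappa^{-4}\underline\eps_4^4+14\kappa^{-2}n^{-2}.$$
Take $y=x+\ln(4N^3)$, so that $y/n\leq Cr_n(x)$. With probability at least $1-e^{-x}$, the conclusion of Lemma \ref{pilot} holds, and that of Lemma \ref{second} holds for every $s\in\mathscr S$. Applying the latter with $s=\hat s$ and $\zeta=0$, we obtain
$$\mathscr E(\hat p)\leq C_\kappa B\big(\underline\eps_4^4+\tau_K+r_n(x)\big).$$
If $K=2/\kappa$, then $B\leq C_\kappa$, and $\tau_K\leq C_\kappa\bar\eps_4^4$ by Lemma \ref{approx}. If $K=n$, then $B\leq3\ln n$ and $\tau_K\leq1/n\leq r_n(x)$. This proves both deviation bounds. The bound in expectation follows by integrating in $x$.
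\end{proof}

\begin{rem}
The quantity in (\ref{sota}) is $\Delta_{\mathscr D}=\frac12\sup_\theta\inf_\alpha\Gamma(p_\theta,D_\alpha)$. By (\ref{kl}), $\bar\eps_4^4\leq\bar\eps_2^2\leq\Delta_{\mathscr D}/2$. So, up to a factor $C_\kappa$, the bound in part $(a)$ never exceeds (\ref{sota}), even without $(H'_\eps)$. Also, if $\mathscr P$ is convex, as in Theorem 2.2 of \citet{Bi20}, then $\hat p\in\mathscr P$ and the rate (\ref{new}) is attained by a single generator.
\end{rem}

\subsection{A variant based on simulation}
The term $1/\sqrt n$ can be removed without evaluating any density. The optimal discriminator against $p_{\theta,\theta'}$ is the harmonic mean of $D^\star_\theta$ and $D^\star_{\theta'}$. We therefore let $\mathscr D_n^+$ be the set of harmonic means $2/(D_\alpha^{-1}+D_{\alpha'}^{-1})$ with $\alpha,\alpha'\in\Lambda_n$. Using $m\geq n^2$ noise variables, define
$$\tilde\Phi(\theta,\theta')=\max_{D\in\mathscr D_n^+}\Big\{P_n\ln D+\frac1{2m}\sum_{j=1}^m\big[\ln(1-D\circ G_\theta(Z_j))+\ln(1-D\circ G_{\theta'}(Z_j))\big]\Big\}.$$
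Let $\tilde p$ be the fair mixture associated with a $\tilde\Phi$-optimal pair.

\begin{theo}\label{simul}
Under $(H_{\rm Lip})$, for any density $\ps$ and any $x>0$, with probability at least $1-e^{-x}$,
$$\JS{\ps}{\tilde p}-\JS{\ps}{p_{\theta^\star}}\leq C_\kappa\big(\bar\eps_2^2+r_n(x)\big).$$
\end{theo}

The proof is in Section \ref{TR}. We do not claim that $\bar\eps_2^2$ is optimal for a given simulation budget.

\subsection{Lower bounds}
Our lower bounds hold under the full assumptions of (\ref{old}). Take $E=[0,1]$ with the Lebesgue measure, let $Z$ be uniform on $[0,1]$, and let $G_\theta$ be the quantile function of $p_\theta$. We call a model \emph{regular} if:
\begin{enumerate}[$(i)$]
\item $\Theta\subset[-1,1]^p$ and $\Lambda\subset[-1,1]^q$ are compact, $1/2\leq p_\theta\leq3/2$, and $1/4\leq D_\alpha\leq3/4$;
\item the maps $\theta\mapsto p_\theta(x)$, $\theta\mapsto G_\theta(z)$, and $(x,\alpha)\mapsto D_\alpha(x)$ are restrictions of $C^1$ functions on a box, with differentials bounded, for the norm $|\cdot|_\infty$, by a fixed and sufficiently large universal constant.
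\end{enumerate}
For $\eps\in(0,1/4)$, let $\mathscr C_\eps$ be the set of densities $\ps$ with values in $[1/2,3/2]$ for which $(H'_\eps)$ holds. For such densities $1/4\leq D^\star_\theta\leq3/4$, so all the hypotheses of \citet[][Theorem 4.1]{Bi20} are met. So is $(H_{\rm Lip})$, with $\kappa=1/4$ and a universal $\ell$.

An estimator $\check p$ is any density-valued function of the data and of independent auxiliary randomness. It may depend on the model and on $\eps$. Its maximal risk is
$$\mathscr R(\check p)=\sup_{\ps\in\mathscr C_\eps}\mathbb E\,\mathscr E(\check p).$$

\begin{theo}\label{lower}
There exist universal constants $c>0$ and $n_0$ such that, for all $\eps\in(0,1/4)$ and $n\geq n_0$:
\begin{enumerate}[$(a)$]
\item There is a regular model with $p=1$ and $q=2$, depending on neither $n$ nor $\eps$, in which every estimator with values in $\mathscr P$ satisfies
$$\mathscr R(\check p)\geq c\Big(\eps^2+\frac1{\sqrt n}\Big).$$
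\item For each integer $1\leq d\leq n^{1/4}$, there is a regular model with $p=d$ and $q=2d$ in which every estimator satisfies
$$\mathscr R(\check p)\geq c\Big(\eps^4+\frac{d\ln n}n\Big).$$
\end{enumerate}
\end{theo}

Part $(a)$ applies to the usual GAN, with any number of noise variables. In that model, $\hat p$ thus improves on the worst-case risk of (\ref{gan}) itself, and not only on its known upper bounds. Part $(b)$, whose model may depend on $n$ and $\eps$, shows that Theorem \ref{main}$(a)$ is sharp up to a universal constant as a bound over regular models with $q=2p\leq2n^{1/4}$.

\section{Technical results}\label{TR}
In the first three subsections, we write $a=\ps$.

\subsection{Proof of Theorem \ref{cancel}}
Let $M=\max(b_0,b_1,b_2)$, so that $b\leq M$. Let $g_b=(a+b)\kl(D^\star_b,D_{s,b})$ be the integrand in (\ref{gap}), and put $f_b=\ln D_{s,b}-\ln D_{s,b_0}$. We split $E$ using the sets
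$$A'=\{M>Ka\},\qquad A=A_s\cup A',\qquad\Omega=\{a>0\}\setminus A.$$
Outside $A\cup\Omega$ we have $a=s=M=0$, and there is no contribution.

\medskip\noindent{\bf The set $A$.} Since $M\mathbf 1_{A'}\leq\sum_{i=0}^2b_i\mathbf 1_{\{b_i>Ka\}}$,
$$\int_{A'}a\dm\leq\frac1K\int_{A'}M\dm\leq3\tau_K.$$
Outside $A_s$ we have $a+s\leq4a$, and outside $A'$ we have $M/K\leq a$. Together with (\ref{bad}), this gives
\begin{equation}\label{mass}
\int_A\Big(a+s+\frac MK\Big)\dm\leq(16T+12\tau_K)+(16T+3\tau_K)\leq32(T+\tau_K).
\end{equation}
Next, $-b\ln(1-D_{s,b})$ equals either $b\ln(1+s/b)\leq s$ or $b\ln(1+1/(3K))\leq M/K$. Therefore, on all of $E$,
$$0\leq g_b\leq-a\ln D_{s,b}-b\ln(1-D_{s,b})\leq B\Big(a+s+\frac MK\Big),$$
and the same holds for $g_{b_0}$. Since $|f_b|\leq B$, we deduce from (\ref{mass}) that
\begin{equation}\label{onA}
\int_A|g_b-g_{b_0}|\dm\leq32B(T+\tau_K),\qquad\int_Af_b^2a\dm\leq32B^2(T+\tau_K).
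\end{equation}

\noindent{\bf The set $\Omega$.} Here $a/3\leq s\leq3a$ and $M\leq Ka\leq3Ks$, so the truncation at $\eta$ is inactive. Thus $g_b=g(b)$ and $g_{b_0}=g(b_0)$, where
$$g(t)=a\ln\frac as-(a+t)\ln\frac{a+t}{s+t}.$$
With $z=(a+t)/(s+t)$, we have $g'(t)=z-1-\ln z$. Using $\ln z\geq1-1/z$, we obtain
$$0\leq g'(t)\leq\frac{(z-1)^2}z=\frac{(a-s)^2}{(a+t)(s+t)}\leq\frac{3(a-s)^2}{(a+t)^2}.$$
Integrating between $b_0$ and $b$ gives
$$|g_b-g_{b_0}|\leq3(a-s)^2\Big|\frac1{a+b}-\frac1{a+b_0}\Big|\leq\frac{3(a-s)^2}a\min(1,|v_b|).$$
Since $a+s\leq4a$ on $\Omega$, the Cauchy-Schwarz inequality and Lemma \ref{curv} yield
$$\int_\Omega|g_b-g_{b_0}|\dm\leq3\Big(\int_\Omega\frac{(a-s)^4}{a^3}\dm\Big)^{1/2}\Big(\int_\Omega\min(1,v_b^2)a\dm\Big)^{1/2}\leq3\sqrt{64T}\sqrt{9J}.$$
With (\ref{onA}), this proves (\ref{bias}).

Finally, on $\Omega$ we have $|f_b|=|\int_{b_0}^b(s+t)^{-1}{\rm d}t|\leq3|v_b|$ and $|v_b|\leq\ln(1+K)\leq B$. Hence $f_b^2\leq9B\min(v_b^2,|v_b|)$, and (\ref{var}) follows from Lemma \ref{curv} and (\ref{onA}).

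\subsection{Proof of Lemma \ref{pilot}}
Let $s_0$ minimize $T(a,\cdot)$ over $\mathscr S$, and put $T_0=T(a,s_0)$. For $s\in\mathscr S$, write $u=u_{s,s_0}\in[-1,1]$. Then
$$T(s,s_0)=\int u^4(s+s_0)\dm=\int u^3(s-s_0)\dm,$$
and consequently
\begin{equation}\label{W}
W(s,s_0)=\frac12T(s,s_0)+\int u^3(s_0-a)\dm-(P_n-P)u^3.
\end{equation}
Let $V=\int u^4(a+s_0)\dm$. Outside $A_{s_0}$ we have $a+s_0\leq4s_0$, so (\ref{bad}) gives $V\leq4T(s,s_0)+16T_0$. By the inequalities of H\"older and Young,
$$\Big|\int u^3(s_0-a)\dm\Big|\leq V^{3/4}T_0^{1/4}\leq\frac V{32}+CT_0.$$
Since $Pu^6\leq V$, inequality (\ref{bern}) shows that, with probability at least $1-2Ne^{-y}$, for all $s\in\mathscr S$,
$$|(P_n-P)u^3|\leq\frac V{32}+\frac{Cy}n.$$
On this event, (\ref{W}) gives $W(s,s_0)\geq T(s,s_0)/4-\rho$ for all $s\in\mathscr S$, where $\rho=C(T_0+y/n)$. As $W$ is antisymmetric, it follows that $\max_sW(s_0,s)\leq\rho$. By the definition of $\hat s$,
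$$\frac14T(\hat s,s_0)-\rho\leq W(\hat s,s_0)\leq\max_sW(\hat s,s)\leq\max_sW(s_0,s)\leq\rho,$$
that is, $T(\hat s,s_0)\leq8\rho$.

To conclude, the factorization $\xi^4-\chi^4=(\xi-\chi)(\xi^3+\xi^2\chi+\xi\chi^2+\chi^3)$ shows that
$$\tfrac18\|s^{1/4}-s'^{1/4}\|_4^4\leq T(s,s')\leq256\|s^{1/4}-s'^{1/4}\|_4^4$$
for all nonnegative integrable $s$ and $s'$. The triangle inequality in $L^4(\mu)$ then gives $T(a,\hat s)\leq C(T_0+T(\hat s,s_0))$, as required.

\subsection{Proof of Theorem \ref{simul}}
Take $K=2/\kappa$, so that $\eta\leq\kappa$, and $y=x+\ln(6N^2)$. We compare $\tilde\Phi$ with the criterion $\Phi_a$ built from the ideal proxy $s=a$. For $b=p_{\theta_1,\theta_2}$ with $\theta_1,\theta_2\in\Theta_n$, let $\gamma_b=\min_{D\in\mathscr D_n^+}\Gamma(b,D)$.

We first bound $\gamma_b$. If $D$ takes values in $[\kappa,1-\kappa]$ and $r=1/D-1$, then $(a+b)(D-D^\star_b)=D(b-ar)$. Hence, by (\ref{kl}),
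$$\Gamma(b,D)\leq\frac1\kappa\int\frac{(b-ar)^2}{a+b}\dm.$$
The integrand is jointly convex in $(b,r)$, and taking the harmonic mean of two discriminators amounts to averaging their functions $r$. Applying the same identity to $b_1$ and $b_2$, we find
\begin{equation}\label{gam}
\gamma_b\leq\frac1{2\kappa^3}\sum_{i=1}^2\min_{\alpha\in\Lambda_n}\int(D_\alpha-D^\star_{b_i})^2(a+b_i)\dm\leq\frac2{\kappa^3}(\bar\eps_2+n^{-2})^2.
\end{equation}

Now let $D^\circ=D_{a,b}=\max(D^\star_b,\eta)$ and $D\in\mathscr D_n^+$. Since $D\geq\eta$, the value of $D^\circ$ always lies between those of $D^\star_b$ and $D$. This has two consequences. First, $0\leq\Gamma(b,D^\circ)\leq\gamma_b$. Second, $f=\ln D-\ln D^\circ$ satisfies $|f|\leq|D-D^\star_b|/\eta$, so $Pf^2\leq\Gamma(b,D)/(2\eta^2)$ by (\ref{kl}). By (\ref{bern}), with probability at least $1-2N^2e^{-y}$, for all such $b$ and $D$,
$$|(P_n-P)f|\leq\Gamma(b,D)+C_\kappa\frac yn.$$
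Since $L_n(b,D)-L_n(b,D^\circ)=\Gamma(b,D^\circ)-\Gamma(b,D)+(P_n-P)f$, we obtain
$$-2\gamma_b-C_\kappa\frac yn\leq\max_{D\in\mathscr D_n^+}L_n(b,D)-L_n(b,D^\circ)\leq\gamma_b+C_\kappa\frac yn.$$
By Hoeffding's inequality, with probability at least $1-2N^2e^{-y}$, each of the averages $\frac1m\sum_j\ln(1-D\circ G_\theta(Z_j))$, for $\theta\in\Theta_n$ and $D\in\mathscr D_n^+$, is within $\ln(1/\kappa)\sqrt{y/(2m)}\leq C_\kappa y/n$ of its expectation. On these two events, (\ref{gam}) gives $|\tilde\Phi-\Phi_a|\leq C_\kappa(\bar\eps_2^2+y/n)$.

It remains to apply Lemma \ref{second} with $s=a$. Here $T(a,a)=0$, and $\tau_K\leq C_\kappa\bar\eps_2^2$ by Lemma \ref{approx}. The total probability of failure is at most $6N^2e^{-y}=e^{-x}$.

\subsection{Proof of Theorem \ref{lower}}
It is enough to establish each of the four terms separately, using the same model for the two terms of part $(a)$. Let $h(x)=\cos(\pi x)$ and
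\begin{equation}\label{model}
p_\theta=1+\theta h,\quad|\theta|\leq\frac12,\qquad D_\alpha=\frac{p_{\alpha_1}}{p_{\alpha_1}+p_{\alpha_2}},\quad\alpha\in\Lambda=\Big[-\frac12,\frac12\Big]^2.
\end{equation}
We take $\Theta=\{-1/2,1/2\}$ for part $(a)$, and $\Theta=[-1/2,1/2]$ for the term $\eps^4$. Both models are regular. For the generators, this follows from
\begin{equation}\label{quant}
\nabla_\theta G_\theta(z)=-\frac1{p_\theta(G_\theta(z))}\int_0^{G_\theta(z)}\nabla_\theta p_\theta(x)\,{\rm d}x.
\end{equation}
We will use the formula $\partial_t\varphi(u,t)=\frac12\ln\frac{2t}{u+t}$, and the symmetry $x\mapsto1-x$, which exchanges $p_\theta$ and $p_{-\theta}$.

\medskip\noindent{\bf The term $1/\sqrt n$.} We follow the classical argument against selectors \citep[e.g.,][]{JRT08}. Let $\gamma=1/(4\sqrt n)$. The densities $p_{\pm\gamma}$ belong to $\mathscr C_\eps$, because their optimal discriminators are in $\mathscr D$. We have
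$$\frac{\partial^2}{\partial\theta\,\partial\theta'}\JS{p_\theta}{p_{\theta'}}=-\int_0^1\frac{h^2}{2(p_\theta+p_{\theta'})}\,{\rm d}x\leq-\frac1{12},$$
and $\JS{p_0}{p_{1/2}}=\JS{p_0}{p_{-1/2}}$. So, under $p_{\pm\gamma}$, the generator with the wrong sign has excess risk at least $\gamma/12$. The Kullback-Leibler divergence between the two laws of the sample is at most $n\int(p_\gamma-p_{-\gamma})^2/p_{-\gamma}\leq4n\gamma^2=1/4$. By Pinsker's inequality, their total variation distance is at most $1/2$. Under one of them, the wrong sign is therefore chosen with probability at least $1/4$, and $\mathscr R(\check p)\geq\gamma/48$.

\medskip\noindent{\bf Undetectable oscillations.} The terms in $\eps$ come from perturbations with random signs, a standard device in functional estimation \citep[e.g.,][]{BM95}. Let $I_+=[0,1/2]$, $I_-=(1/2,1]$, and
$$w(t)=\frac{\varphi(1+\eps,t)+\varphi(1-\eps,t)}2-\varphi(1,t),\qquad H_\pm(b)=\JS{1}{b}+\int_{I_\pm}w(b(x))\,{\rm d}x.$$
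Let $\mathbb E_0$ denote expectation when the data are uniform. We claim that, for either choice of $\Theta$, either sign, and every estimator,
\begin{equation}\label{hide}
\mathscr R(\check p)\geq\mathbb E_0H_\pm(\check p)-\min_{\theta\in\Theta}H_\pm(p_\theta).
\end{equation}
Cut $[0,1]$ into $2\nu$ equal cells, and attach independent uniform signs $\xi_j$ to the $\nu$ cells of $I_\pm$. Let $a_\xi$ equal $1+\eps\xi_j$ on the left half of cell $j$, $1-\eps\xi_j$ on its right half, and $1$ outside $I_\pm$. Then $a_\xi\in\mathscr C_\eps$, since $|a_\xi/(a_\xi+p_\theta)-D_{(0,\theta)}|\leq\eps$. For every fixed density $b$, the average of $\JS{a_\xi}{b}$ over $\xi$ is $H_\pm(b)$. In particular, $0\leq H_\pm\leq\ln2$, and the average of $\min_\theta\JS{a_\xi}{p_\theta}$ is at most $\min_\theta H_\pm(p_\theta)$.

Draw $\xi$, and then draw the sample from $a_\xi$. Form $\xi'$ by redrawing the signs of the cells that contain an observation. The likelihood does not involve the other signs, so $\xi'$ is uniform and independent of $\check p$. Moreover, $\|a_\xi-a_{\xi'}\|_1\leq n/\nu$. Thus, by (\ref{cont}),
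$$\mathbb E\JS{a_\xi}{\check p}\geq\mathbb EH_\pm(\check p)-2\sqrt{n/\nu}.$$
The marginal density of the sample equals $1$ whenever the observations lie in distinct cells, and this set has Lebesgue measure at least $1-n^2/\nu$. Hence $\mathbb EH_\pm(\check p)\geq\mathbb E_0H_\pm(\check p)-n^2/\nu$. Letting $\nu\to\infty$ proves (\ref{hide}).

We also record that, for $1/2\leq t\leq3/2$,
\begin{equation}\label{wprime}
w'(t)=-\frac14\ln\Big(1-\frac{\eps^2}{(1+t)^2}\Big)\geq\frac{\eps^2}{25}.
\end{equation}
Set $\delta=\eps^2/(25\pi)$, and note that $h\geq0$ on $I_+$, with $\int_{I_+}h=1/\pi$.

\medskip\noindent{\bf The term $\eps^2$.} Let $\Theta=\{-1/2,1/2\}$. By (\ref{wprime}) and symmetry,
$$H_+(p_{1/2})-H_+(p_{-1/2})=H_-(p_{-1/2})-H_-(p_{1/2})\geq\delta.$$
If $\check p$ takes its values in $\mathscr P$, adding the two inequalities (\ref{hide}) gives $2\mathscr R(\check p)\geq\delta$. This completes the proof of $(a)$.

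\medskip\noindent{\bf The term $\eps^4$.} Let $\Theta=[-1/2,1/2]$. For any density $b$,
$$\frac{H_+(b)+H_-(b)}2=\int_0^1\Big[\frac{\varphi(1,b)}2+\frac{\varphi(1+\eps,b)+\varphi(1-\eps,b)}4\Big]{\rm d}x.$$
The integrand is a convex function of $b(x)$. By Jensen's inequality, the integral is at least its value at $b=1$, which is $H_+(1)=H_-(1)$.

On the other hand, by (\ref{wprime}), the derivative of $\theta\mapsto H_+(p_\theta)$ at $0$ is $w'(1)/\pi\geq\delta$. Its second derivative is at most $\int h^2=1/2$ on $\Theta$, because $\partial_t^2\varphi(u,t)\leq1/(2t)\leq1$ for $t\geq1/2$. Therefore
$$H_-(p_{2\delta})=H_+(p_{-2\delta})\leq H_+(1)-\delta^2.$$
Averaging the two inequalities (\ref{hide}), we obtain $\mathscr R(\check p)\geq\delta^2$ for every estimator. Adding inactive coordinates gives a model with $p=d$ and $q=2d$.

\medskip\noindent{\bf The term $d\ln n/n$.} Let $M=\lceil n^{1/10}\rceil$, $\gamma^2=d\ln M/(16n)$, and
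$$\psi(t,y)=\sin^2(\pi y)\sin\big(6\pi Mt(y-1/2)\big).$$
For $\theta\in\Theta=[0,1]^d$ and $x\in[(j-1)/d,j/d]$, set
$$p_\theta(x)=1+\gamma\,\psi(\theta_j,dx-j+1).$$
Define the discriminators as in (\ref{model}), with $\Lambda=\Theta^2$. The function $\psi(t,\cdot)$ is odd about $1/2$, and $\psi$ vanishes together with its gradient at $y=0$ and $y=1$. So $p_\theta$ integrates to one and is $C^1$ in $(x,\theta)$, with differential at most $C\gamma dM$. Since $d\leq n^{1/4}$, we have $\gamma dM\leq Cn^{-1/40}\sqrt{\ln n}$. We choose $n_0$ so that $\gamma dM\leq1/2$ and $M\geq256$ for $n\geq n_0$. By (\ref{quant}), the model is then regular, and $\mathscr P\subset\mathscr C_\eps$.

For $1\leq k\leq M$, the function $\psi(k/M,y)$ equals, up to sign,
$$\tfrac12\sin(6\pi ky)-\tfrac14\sin(2\pi(3k-1)y)-\tfrac14\sin(2\pi(3k+1)y).$$
These functions are orthogonal in $L^2([0,1])$, with squared norm $3/16$. A Hamming ball of radius $d/2$ in $\{1/M,2/M,\hdots,1\}^d$ has at most $2^dM^{d/2}$ points. A greedy selection thus yields $N_0\geq(\sqrt M/2)^d\geq M^{d/4}\geq4$ parameters, any two of which differ in at least $d/2$ coordinates. For two such parameters, (\ref{js}) gives
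$$\JS{p_\theta}{p_{\theta'}}\geq\frac1{12}\|p_\theta-p_{\theta'}\|_2^2\geq\frac{\gamma^2}{64}.$$
Let $\theta$ be uniform on this set and let $\ps=p_\theta$. The Kullback-Leibler divergence of $p_\theta$ from the uniform density is at most $\gamma^2$. So the mutual information between $\theta$ and the sample is at most $n\gamma^2\leq\frac14\ln N_0$. By Fano's inequality, every rule for identifying $\theta$ errs with probability at least $1-(n\gamma^2+\ln2)/\ln N_0\geq1/4$.

Apply this to the rule that selects the density nearest to $\check p$ for the metric $\sqrt{D_{\rm JS}}$. When it errs, $\JS{\ps}{\check p}\geq\gamma^2/256$. Since $\JS{\ps}{p_{\theta^\star}}=0$, we get
$$\mathscr R(\check p)\geq\frac{\gamma^2}{1024}\geq\frac{d\ln n}{Cn}.$$
Part $(b)$ follows by using this model or the preceding one, according to which of $d\ln n/n$ and $\eps^4$ is larger.

\end{document}
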